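# Agnostic Selective Classification: From Weak to Strong Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

El-Yaniv and Wiener showed that a classifier that may abstain can match the true risk minimizer on the region it accepts, while rejecting mass $\tilde O(m^{-\beta/2})$ under a $(\beta,B)$-Bernstein condition. They called this weak optimality, and named a stronger goal: to match *every* hypothesis in the class on the accepted region. Under the same assumptions, we give a strategy that keeps their guarantee exactly and also meets the stronger goal up to a prescribed tolerance $\gamma$. For $\beta=1$ it rejects mass $m^{-1+o(1)}$ for every inverse polynomial $\gamma$. For $\beta<1$ we determine the optimal rejection exponent as a function of $\gamma$. It is an explicit staircase, which the strategy attains without knowing the noise parameters. The strategy abstains at random on some points. We show that for small $\gamma$ this is unavoidable, and that $\gamma=0$ is impossible even for thresholds.

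## 1 Introduction

If a classifier chooses where to predict, can it be the best classifier in its class on the region it chose? The main theorem of El-Yaniv and Wiener [1, Theorem 5.5] answers a related question. Given $m$ examples, their strategy agrees with the true risk minimizer $h^*$ wherever it predicts. Under a $(\beta,B)$-Bernstein condition it rejects mass $\tilde O(B\theta(d/m)^{\beta/2})$, where $d$ is the VC-dimension and $\theta$ is the disagreement coefficient. However, $h^*$ is best on average over the whole domain, and another hypothesis may overtake it once part of the domain is removed. For this reason the guarantee is termed *weak* in [1]. We are not aware of later work on the strong version in this model.

Call the gap to the best hypothesis on the accepted region the *regret*. The known guarantees bound the regret only by the order of the rejected mass. With localized confidence sets, which are standard in active learning, both are $\tilde O(m^{-\beta/(2-\beta)})$. We show that the regret can be made far smaller, with exact agreement with $h^*$ retained, and we determine what this costs.

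* For $\beta=1$ and any fixed $s$, regret $m^{-s}$ is achievable with rejected mass $m^{-1+o(1)}$ (Theorem 5.5 and Corollary 5.6). Under the same assumptions, the strategy of [1] can have both regret and rejected mass above $m^{-1/2}$.
* For $\beta<1$, the optimal rejected mass at regret $m^{-s}$ is $m^{-\Gamma(s)+o(1)}$ for an explicit piecewise linear $\Gamma$. For $\beta=1$ and $s>1$ it is $m^{-1}\exp\Theta\big(\sqrt{(s-1)\ln(B\theta)\ln m}\big)$. The upper bounds hold for every VC class, and a single class of VC-dimension at most 5 gives all the lower bounds (Theorem 6.2).

Our selection functions take values in $[0,1]$, as in [2]. Section 3 explains why this is needed, and Section 7 gives versions with binary selection functions.

## 2 Selective classification and basic definitions

Let $\mathcal H$ be a class of classifiers $h:\mathcal X\to\{\pm1\}$ with VC-dimension $d\ge1$. Let $S_m$ be an i.i.d. sample from an unknown distribution $P$ on $\mathcal X\times\{\pm1\}$. Write $R(h)=P(h(X)\ne Y)$, and let $h^*$ minimize $R$ over $\mathcal H$. We make the customary measurability assumptions.

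A *selective classifier* is a pair $(h,g)$ with $h\in\mathcal H$ and $g:\mathcal X\to[0,1]$. At $x$ it predicts $h(x)$ with probability $g(x)$ and otherwise rejects. Its *coverage* and *risk* are
$$\Phi(h,g)=\mathbb E\,g(X),\qquad R(h,g)=\frac{\mathbb E[\mathbb I(h(X)\ne Y)\,g(X)]}{\Phi(h,g)},$$
with risk $0$ when the coverage is $0$.

For $G\subseteq\mathcal H$, let $DIS(G)$ be the set of points on which two members of $G$ differ. Let $\mathcal B(h,r)=\{h'\in\mathcal H:P(h'\ne h)\le r\}$. For $0<\beta\le1$ and $B,\theta\ge1$, let $\mathcal P(\beta,B,\theta)$ be the set of distributions satisfying
$$P(h\ne h^*)\le B\,(R(h)-R(h^*))^\beta\quad(h\in\mathcal H),\qquad P\big(DIS(\mathcal B(h^*,r))\big)\le\theta r\quad(r>0).$$
These are the two assumptions used in [1, Theorem 5.5]: the Bernstein condition for the 0/1 loss, and a bound on Hanneke's disagreement coefficient.

## 3 Weakly and strongly optimal selective classifiers

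Following [3, 4], call $(h,g)$ *pointwise-competitive* if $h$ agrees with every true risk minimizer wherever $g>0$. The proof in [1] establishes this property, which gives $R(h,g)=R(h^*,g)$. The *regret* of $(h,g)$ is
$$R(h,g)-\inf_{h'\in\mathcal H}R(h',g).$$
The stronger requirement stated in [1, Section 3] is that the regret be zero.

**Definition 3.1.** A strategy is *$(\gamma,\delta)$-sound* if, for every $P$, with probability at least $1-\delta$ its output is pointwise-competitive and has regret at most $\gamma$.

As with the strategy of [1], correctness holds for all distributions, and the assumptions serve only to bound coverage.

The strategy of [1] can have large regret. It rejects the disagreement set of the hypotheses whose empirical error is within some $\sigma\asymp\sqrt{\ln m/m}$ of the minimum. Take points $x_1,\dots,x_4$ of mass $0.9\sigma$ each, with labels $+,+,+,-$, and put the remaining mass on a fifth, positive point. Let $\mathcal H$ consist of the hypotheses with negative sets $\emptyset,\{x_1\},\{x_2\},\{x_3\}$ and $\{x_1,\dots,x_4\}$. Then $P\in\mathcal P(1,2,3)$. With probability tending to one, the strategy rejects $x_1,x_2,x_3$ and predicts $+1$ at $x_4$, so its regret is at least $0.9\sigma$.

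The next result shows that both the tolerance and the random abstention are needed.

**Proposition 3.2.** *Let $\mathcal H$ be the thresholds on $\mathbb R$, and let $N=10m^2$. Let $P\in\mathcal P(1,4,1)$ have a uniform marginal on $\{1,\dots,N\}$ and $\mathbb E[Y|X]=1/4$. Suppose a strategy has regret at most $\gamma$ with probability at least $1-\delta$ under every distribution. Assume either that $\gamma=0$, or that $g$ is always binary and $\gamma<1/(4N)$. Then under $P$ its coverage is zero with probability at least $0.95-6\delta$.*

*Proof.* Draw the values $\mathbb E[Y|X=x]$ independently and uniformly from $\{3/4,-1/4\}$. With probability at least $0.95$ no point is sampled twice. On that event the sample has the same law as under $P$, and at every point each of the two values has posterior probability at least $1/6$.

If the coverage is positive, choose a support point $x$ with $g(x)>0$ such that no other such point lies between $x$ and the threshold of $h$. Some threshold differs from $h$ at $x$ and at no other accepted support point. With posterior probability at least $1/6$, $h(x)$ has the wrong sign, and then the regret is at least $g(x)/(4N)>\gamma$. Hence $P^m(\text{no repeat},\ \Phi>0)\le6\delta$. $\square$

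## 4 A layered learning strategy

The example in Section 3 shows the difficulty. Rejecting a region also removes the advantage that our classifier held there over its competitors. Rejecting the disagreement regions of those competitors moves the problem outward. We therefore raise the acceptance probability gradually over a sequence of layers. Each layer may lose a small *budget* against a competitor, and the advantage retained in some layer must pay for these losses.

**Layers.** Take four disjoint parts $S^1,\dots,S^4$ of the sample, each of size $n=\lfloor m/4\rfloor$, with empirical measures $\hat P_1,\dots,\hat P_4$. The last part is used only in Section 7. For a sufficiently large absolute constant $C_0$, put
$$\alpha=C_0\frac{d\ln(en/d)+\ln(1/\delta)}{n},\qquad J=\lceil\log_2(1/\alpha)\rceil,\qquad r_j=2^j\alpha\quad(0\le j\le J).$$
We assume $0<\gamma\le1$, $n\ge d$ and $\alpha\le1/2$. For smaller samples one rejects everything.

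Let $\hat R$ be the empirical error on $S^1$, let $\hat h$ minimize it, and let $D_h=\{x:h(x)\ne\hat h(x)\}$. Define
$$G_j=\Big\{h\in\mathcal H:\ \hat R(h)-\hat R(\hat h)\le r_j+\alpha+\sqrt{\alpha\hat P_1(D_h)}\Big\},$$
$$A_j=DIS(G_j)=\bigcup_{h\in G_j}D_h,\qquad \hat\Delta_j=2\hat P_2(A_j)+\alpha .$$
The layers are $L_0=A_0$ and $L_j=A_j\setminus A_{j-1}$. Note that $\hat\Delta_j$ is nondecreasing in $j$.

Let $\mathcal H'$ contain one hypothesis for each labeling of $S^1$ realized by $\mathcal H$, so that $|\mathcal H'|\le(en/d)^d$. Put $Z=Y\hat h(X)$, $\mu(f)=\mathbb E[Zf(X)]$ and $\mu(A)=\mu(\mathbb I_A)$. Then
$$\mu(D_h)=R(h)-R(\hat h),\qquad \mu(g\,\mathbb I_{D_h})=\Phi(\hat h,g)\big(R(h,g)-R(\hat h,g)\big).\tag{1}$$

**Gates.** For a region $L$ and a budget $b>0$, we learn a function $\mathrm{Gate}(L,b):L\to[0,1]$ from the examples $(X_t,Z_t)_{t\le n}$ of $S^3$.

Suppose first that $b\ge32\alpha$, and let $\eta=2\alpha/b\le1/16$. An *expert* is a pair $(h,a)\in\mathcal H'\times\{0,\frac1n,\dots,1\}$, with initial weight $W_1(h,a)=1$. Let $g_t(x)$ be the $W_t$-weighted mean of $a$ over the experts with $x\in D_h$, or $0$ if there are none. Update the weights by
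$$V_t(h,a)=\mathbb I(X_t\in D_h\cap L)\,\big(a-g_t(X_t)\big)\big(Z_t-16\eta\,g_t(X_t)\big),\qquad W_{t+1}=W_t(1+\eta V_t).$$
Set $\mathrm{Gate}(L,b)=\frac1n\sum_{t=1}^ng_t$. For $b<32\alpha$, set $\mathrm{Gate}(L,b)=\frac b{32\alpha}\mathrm{Gate}(L,32\alpha)$.

**Plans.** A *plan* consists of an index $0\le K\le J$ with $\hat\Delta_K\le1/2$ and budgets $b_1,\dots,b_K>0$. With $b_0=0$, it must satisfy two conditions.

(P1) Whenever $0\le i\le j\le K$ and $\hat\Delta_i>r_j/4$,
$$\sum_{l=1}^jb_l\le\frac\gamma2+\min\Big\{\frac{r_j}{8J},\ \frac{b_i}{16\alpha\hat\Delta_i}\Big(\frac{r_j}{8J}\Big)^2\Big\}.$$

(P2) For some $0\le i_0\le K$,
$$\hat\Delta_{i_0}+\sum_{i_0<i\le K}\Big(b_i+\frac{16\alpha\hat\Delta_i}{b_i}\Big)\le r_K+\frac\gamma2 .$$

---

**Strategy 1** Layered selective strategy

**Input:** $S_m,\delta,d,\gamma$
**Output:** a selective classifier $(\hat h,g)$

1. Compute $\hat h$ and the layers from $S^1$, and the $\hat\Delta_j$ from $S^2$.
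2. If there is no plan, return $g\equiv0$. Otherwise fix a plan with the smallest $K$.
3. Set $g=0$ on $A_0$, $g=\mathrm{Gate}(L_i,b_i)$ on $L_i$ for $1\le i\le K$, and $g=1$ outside $A_K$.

---

## 5 Analysis

We use the relative deviation bound of Vapnik and Chervonenkis.

**Theorem 5.1** (see [5, Lemma 1]). *Let $\mathcal A$ be a family of events with growth function $\Pi$, and let $\xi=\frac4n\ln(8\Pi(2n)/\delta)$. With probability at least $1-\delta$ over $n$ i.i.d. examples, every $A\in\mathcal A$ satisfies*
$$|P(A)-\hat P(A)|\le\xi+\sqrt{\xi\min\{P(A),\hat P(A)\}}.$$

Apply this on $S^1$ to the events $\{h\ne h'\}$ and $\{h(X)\ne Y=h'(X)\}$, and on $S^2$ to $A_0,\dots,A_J$, each time with confidence $\delta/4$. For large $C_0$ we have $\xi\le\alpha/2$. We obtain an event $\Omega$, of probability at least $1-\delta/2$, on which all $h,h'\in\mathcal H$ satisfy
$$\big|R(h)-R(h')-\hat R(h)+\hat R(h')\big|\le\alpha+\sqrt{\alpha\hat P_1(h\ne h')},\tag{2}$$
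and on which
$$P(A)\le2\hat P(A)+\alpha,\qquad\hat P(A)\le2P(A)+\alpha .\tag{3}$$
Here (3) holds for $A=\{h\ne h'\}$ with $\hat P=\hat P_1$, and for $A=A_j$ with $\hat P=\hat P_2$. In particular, $P(A_j)\le\hat\Delta_j$, and each $h\in\mathcal H$ has an $h'\in\mathcal H'$ with $P(h\ne h')\le\alpha$.

From now on we write
$$M=2400B\theta,\qquad\psi(r)=Mr^\beta,\qquad\epsilon_0=(B\alpha)^{1/(2-\beta)}\ge\alpha .$$

**Lemma 5.2.** *On $\Omega$, every $h\notin G_j$ has $\mu(D_h)>r_j$. In particular, $G_0$ contains every true risk minimizer. If also $P\in\mathcal P(\beta,B,\theta)$, then $4\hat\Delta_j\le\psi(\max\{r_j,\epsilon_0\})$ for all $j$.*

*Proof.* The first claim follows from (1) and (2).

For the last, let $h\in G_j$ and $\mathcal E=\max\{R(h),R(\hat h)\}-R(h^*)$. Any two of $h,\hat h,h^*$ differ on mass at most $2B\mathcal E^\beta$. By (3), the right side of (2) for such a pair is at most $w=2\alpha+2\sqrt{\alpha B\mathcal E^\beta}$. Thus $R(\hat h)-R(h^*)\le w$ and $R(h)-R(\hat h)\le r_j+2w$, so
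$$\mathcal E\le7r_j+6\sqrt{\alpha B\mathcal E^\beta}.$$
This gives $\mathcal E\le144r$, where $r=\max\{r_j,\epsilon_0\}$. Hence $G_j\subseteq\mathcal B(h^*,144Br^\beta)$, and $\hat\Delta_j\le4P(A_j)+3\alpha\le579B\theta r^\beta$. $\square$

The next lemma says that a gate loses at most its budget against any hypothesis, while retaining part of any advantage that $\hat h$ has.

**Lemma 5.3.** *Fix $S^1,S^2$ in $\Omega$, a region $L$, and $b>0$. Let $\bar g=\mathrm{Gate}(L,b)$. With probability at least $1-\delta/(4J)$, for all $h\in\mathcal H$ and $a\in[0,1]$,*
$$\mu(\bar g\,\mathbb I_{D_h\cap L})\ge a\,\mu(D_h\cap L)-\frac{16\alpha P(L)}{b}\,a^2-b.\tag{4}$$
*The same holds if $Z$ is replaced, in both the gate and $\mu$, by any fixed $[-1,1]$-valued function of $(X,Y)$.*

*Proof.* Let $b\ge32\alpha$, and let $N$ be the number of experts. Since $|\eta V_t|\le1/8$, the weights stay positive. The definition of $g_t$ gives $\sum_{(h,a)}W_tV_t=0$. So the total weight remains $N$, and every $W_{n+1}(h,a)\le N$.

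Fix an expert, and let $\mathbb E_t$ denote expectation given the first $t-1$ examples. For $y\ge-1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Therefore
$$W_{t+1}^{-1}\exp\sum_{u\le t}\big(\eta\,\mathbb E_uV_u-2\eta^2\,\mathbb E_uV_u^2\big)$$
is a nonnegative supermartingale with initial value $1$. By Markov's inequality and a union bound, with probability at least $1-\delta/(4J)$ every expert satisfies
$$\sum_{t\le n}\big(\mathbb E_tV_t-2\eta\,\mathbb E_tV_t^2\big)\le\frac{\ln(4JN^2/\delta)}\eta\le\frac{n\alpha}\eta .$$

Let $D=D_h\cap L$. We have $V_t^2\le4\,\mathbb I_D\,(a-g_t)^2$ and $g_t^2-ag_t\ge\frac12(a-g_t)^2-\frac12a^2$. It follows that
$$\mathbb E_tV_t-2\eta\,\mathbb E_tV_t^2\ge a\mu(D)-\mu(g_t\mathbb I_D)-8\eta a^2P(L).$$
Averaging over $t$ gives
$$\mu(\bar g\,\mathbb I_D)\ge a\mu(D)-8\eta a^2P(L)-\alpha/\eta .$$
Rounding an arbitrary $a$ down to the grid costs at most $1/n\le\alpha$. Passing from $\mathcal H'$ to $\mathcal H$ costs at most $2\alpha$. Since $\alpha/\eta+3\alpha\le b$ and $8\eta=16\alpha/b$, we obtain (4).

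For $b<32\alpha$, multiply the inequality for budget $32\alpha$ by $\lambda=b/(32\alpha)$. This proves (4) for $a\le\lambda$. For $a\ge\lambda$, the right side of (4) is nonincreasing in $a$, because $\mu(D)\le P(L)$. $\square$

**Lemma 5.4.** *Suppose that $\Omega$ holds, that Strategy 1 finds a plan, and that its gates satisfy (4). Then $\mu(g\,\mathbb I_{D_h})\ge-\gamma/2$ for every $h\in\mathcal H$.*

*Proof.* If $h\in G_0$, then $g=0$ on $D_h$.

Next let $h\in G_j\setminus G_{j-1}$ with $1\le j\le K$. Put $v_i=\mu(D_h\cap L_i)$. Since $D_h\subseteq A_j$, Lemma 5.2 gives $\sum_{i=0}^jv_i>r_j/2$.

If $\hat\Delta_0>r_j/4$, then (P1) with $i=0$ gives $\sum_{l\le j}b_l\le\gamma/2$. It then suffices to use (4) with $a=0$ in every layer.

Otherwise, the indices $i\le j$ with $\hat\Delta_i\le r_j/4$ form an initial segment containing $0$, and their layers have total mass at most $r_j/4$. At most $J$ indices remain. So some $1\le i\le j$ has $\hat\Delta_i>r_j/4$ and $v_i\ge r_j/(4J)$. For $v,c>0$,
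$$\max_{0\le a\le1}(av-ca^2)\ge\min\{v/2,\ v^2/(4c)\}.$$
Use (4) with the best $a$ in layer $i$, and with $a=0$ in the other layers. Together with (P1), this gives
$$\mu(g\,\mathbb I_{D_h})\ge\min\Big\{\frac{r_j}{8J},\ \frac{b_i}{16\alpha\hat\Delta_i}\Big(\frac{r_j}{8J}\Big)^2\Big\}-\sum_{l=1}^jb_l\ge-\frac\gamma2 .$$

Finally let $h\notin G_K$, so that $\mu(D_h)>r_K$. Take $i_0$ from (P2). Bound the contribution of $A_{i_0}$ by its mass, and use (4) with $a=1$ in the layers above $i_0$:
$$\mu\big((1-g)\mathbb I_{D_h}\big)\le\hat\Delta_{i_0}+\sum_{i_0<i\le K}\Big(b_i+\frac{16\alpha\hat\Delta_i}{b_i}\Big)\le r_K+\frac\gamma2 .$$
Subtracting this from $\mu(D_h)$ completes the proof. $\square$

For the main theorem, put
$$\kappa=256J^3\alpha=\tilde O(d/m),\qquad\epsilon=(B\kappa)^{1/(2-\beta)},$$
$$\rho_0=\psi(\epsilon_0),\qquad\rho_1=\psi(\epsilon),\qquad\rho_2=\psi(\rho_1).$$

**Theorem 5.5.** *For every $P$, with probability at least $1-\delta$, the output of Strategy 1 is pointwise-competitive and satisfies*
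$$R(\hat h,g)=R(h^*,g)\le\inf_{h\in\mathcal H}R(h,g)+\gamma .$$
*If $P\in\mathcal P(\beta,B,\theta)$, the following hold on the same event.*

*(a) If $\gamma\ge\rho_0$, then $\Phi(\hat h,g)\ge1-\rho_0$.*

*(b) Let $k\ge1$, $\nu_1\ge\rho_1$ and $\nu_{l+1}=\psi(\nu_l)$. If*
$$\gamma\ge\frac{\kappa\rho_2}{\nu_1}\prod_{l=1}^{k-1}\frac\kappa{\nu_l},\tag{5}$$
*then $\Phi(\hat h,g)\ge1-\nu_{k+1}$.*

*Proof.* The plan depends only on $S^1$ and $S^2$. So with probability at least $1-3\delta/4$, $\Omega$ holds and all the gates satisfy (4). We work on this event.

If there is no plan, the first claim is trivial. Otherwise $g$ vanishes on $A_0$, so Lemma 5.2 gives pointwise-competitiveness. Also $\Phi\ge1-\hat\Delta_K\ge1/2$, so (1) and Lemma 5.4 bound the regret by $\gamma$.

For coverage it suffices to exhibit one plan with small $\hat\Delta_K$, since the strategy takes the smallest $K$. In case (a) we have $\hat\Delta_0\le\rho_0/4\le\gamma/4$, so $K=0$ is a plan.

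In case (b) we may assume $\nu_{k+1}\le1$. Then $\alpha<\kappa\le\epsilon<\rho_1\le\nu_1\le\dots\le\nu_k\le1$. Let $K$ be the first index with $r_K\ge\nu_k$. Then $r_K<2\nu_k$, and Lemma 5.2 gives
$$\hat\Delta_K\le\psi(2\nu_k)/4\le\nu_{k+1}/2\le1/2 .$$

*The budgets.* For $0<r\le2$, define
$$\phi(r)=\begin{cases}1,&r<\rho_1,\\[2pt] \dfrac{r^2}{\kappa\psi(r)},&r\ge\rho_1,\end{cases}\qquad f(r)=\frac\gamma{\rho_2}\prod_{l\ge0}\phi\big(\psi^{-l}(r)\big),\qquad c(r)=\min\{r,\ f(r)\psi(r)\}.$$
Here $\psi^{-l}$ is the $l$-fold iterate of the inverse of $\psi$. Since $\psi^{-1}(r)\le r/M$, only finitely many factors differ from $1$. Since $\rho_1\ge M\epsilon$, we have $\phi(\rho_1)\ge\epsilon^{2-\beta}/\kappa\ge1$. So $\phi$, $f$ and $c$ are nondecreasing. Set $b_i=c(r_i)/(8J^2)$ for $1\le i\le K$. Then
$$\sum_{l=1}^jb_l\le\frac{c(r_j)}{8J}\le\frac{r_j}{8J}.\tag{6}$$

*Condition (P1).* If $r_j<\rho_1$, then $c(r_j)\le\gamma\psi(r_j)/\rho_2\le\gamma$, and (6) suffices.

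Suppose instead that $r_j\ge\rho_1$, $i\le j$ and $\hat\Delta_i>r_j/4$. Lemma 5.2 gives $\psi(\max\{r_i,\epsilon\})>r_j\ge\psi(\epsilon)$. Hence $r_i>\psi^{-1}(r_j)\ge\epsilon$, so $i\ge1$ and $4\hat\Delta_i\le\psi(r_i)$. Moreover $r_i/\psi(r_i)\ge\epsilon/\rho_1\ge\kappa/r_j$. Using $f(r_j)=\phi(r_j)f(\psi^{-1}(r_j))$, we get
$$\frac{c(r_i)}{\psi(r_i)}\ge\min\Big\{\frac\kappa{r_j},\ f\big(\psi^{-1}(r_j)\big)\Big\}=\frac{\kappa\,c(r_j)}{r_j^2}.$$
Consequently,
$$\frac{b_i}{16\alpha\hat\Delta_i}\ge\frac{8J}\kappa\cdot\frac{c(r_i)}{\psi(r_i)}\ge\frac{8J\,c(r_j)}{r_j^2}.\tag{7}$$
Inequalities (6) and (7) give (P1).

*Condition (P2).* By (5),
$$f\big(\psi^{-1}(r_K)\big)\ge\frac\gamma{\rho_2}\prod_{l=1}^{k-1}\frac{\nu_l^2}{\kappa\nu_{l+1}}=\frac{\gamma\nu_1}{\rho_2\nu_k}\prod_{l=1}^{k-1}\frac{\nu_l}\kappa\ge\frac\kappa{\nu_k}\ge\frac\kappa{r_K}.$$
Thus $c(r_K)=r_K$. Let $i_0\le K$ be the last index with $\hat\Delta_{i_0}\le r_K/4$. It exists because $4\hat\Delta_0\le\rho_1\le r_K$. For $i_0<i\le K$, inequality (7) with $j=K$ gives $16\alpha\hat\Delta_i/b_i\le r_K/(8J)$. By (6), the left side of (P2) is then at most $r_K/4+r_K/8+r_K/8$. $\square$

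The rejection bound of [1, Theorem 5.5] has order $B\theta\alpha^{\beta/2}$. Whenever this quantity is at most $1$, we have $\epsilon_0\le\sqrt\alpha$. So part (a) with $\gamma=1$ recovers that theorem up to a constant factor, with exponent $\beta/(2-\beta)$ in place of $\beta/2$. This endpoint needs only standard localization, and we do not claim it as new. The new guarantee is part (b).

**Corollary 5.6.** *Let $P\in\mathcal P(1,B,\theta)$ and $0<\gamma\le1$. With probability at least $1-\delta$, the output of Strategy 1 is pointwise-competitive, has regret at most $\gamma$, and satisfies*
$$1-\Phi(\hat h,g)\le BM^4\kappa\,\exp\sqrt{2\ln M\cdot\ln_+(\kappa/\gamma)},$$
*where $\ln_+=\max\{\ln,0\}$.*

*Proof.* Take $\nu_1=\rho_2$, so that $\nu_l=M^{l+1}B\kappa$. The right side of (5) is at most $\kappa M^{-(k-1)^2/2}$. Choose $k=1+\big\lceil\sqrt{2\ln_+(\kappa/\gamma)/\ln M}\,\big\rceil$. $\square$

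## 6 The regret-coverage trade-off

Can a different strategy avoid the product in (5)? We construct a class on which none can.

The domain consists of points $o,x_+,x_-,z_1,z_2,\dots$ and disjoint copies $C_1,C_2,\dots$ of $[0,1)$. In this section $C_0$ denotes the set $\{x_+\}$. The class $\mathcal H_0$ consists of:

* the constant $+1$;
* the hypothesis $h_0$ with negative set $\{x_+,x_-\}$;
* for each $i\ge1$ and each dyadic interval $I\subseteq C_i$, the hypothesis $h_{i,I}$ with negative set $C_{i-1}\cup\{z_i\}\cup I$.

A shattered set lies inside one negative set and has at most two points in each $C_i$. So the VC-dimension is at most 5.

**Lemma 6.1.** *Let $B,\theta\ge16$, $\delta\le1/20$ and $0<\gamma\le1$. Put*
$$\chi(r)=B\theta r^\beta/64,\qquad\epsilon'=(200m)^{-1/(2-\beta)},\qquad\nu_0=4(\epsilon')^\beta .$$
*Let $k\ge0$ and $\nu_1,\dots,\nu_k>0$, and put $q_i=B\nu_{i-1}^\beta/16$. Assume that*
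$$\nu_i\le\chi(\nu_{i-1})\le q_{i+1}\quad(1\le i\le k),\qquad q_{k+1}\le1/5 .\tag{8}$$
*Let $\Lambda=\lceil\log_2(2/\gamma)\rceil$ and $N_i=\lceil50km\Lambda\nu_i^2/\chi(\nu_{i-1})\rceil$.*

*There is a $P\in\mathcal P(\beta,B,\theta)$ for $\mathcal H_0$ under which every $(\gamma,\delta)$-sound strategy, with probability at least $1/2$, rejects mass at least $\nu_0$. If in addition*
$$\gamma\prod_{i=1}^k(N_i+1)\le\nu_k/8,\tag{9}$$
*then on the same event it rejects mass at least $q_{k+1}/2$.*

*Proof.* In this proof $\mu(f)=\mathbb E[Yf(X)]$. Define $P$ by the following table, with the remaining mass on $o$, labeled $+1$. On $C_i$ the marginal is uniform and $\mathbb E[Y|X]$ is the constant $\tau_i=\nu_i/(2\chi(\nu_{i-1}))\le1/2$.

| set | $x_+$ | $x_-$ | $z_i$ $(i\le k)$ | $C_i$ $(1\le i\le k)$ | $z_{k+1}$ |
|---|---|---|---|---|---|
| mass | $\nu_0$ | $\nu_0$ | $q_i$ | $\chi(\nu_{i-1})$ | $q_{k+1}$ |
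| $\mu$ | $\nu_0/2$ | $\epsilon'-\nu_0/2$ | $0$ | $\nu_i/2$ | $-\nu_k/4$ |

*Step 1: the assumptions hold.* Since $\chi(\nu_{i-1})=\theta q_i/4$, condition (8) gives $q_{i+1}\ge\theta q_i/4\ge4q_i$. Hence all $q_i\le1/5$, and $\nu_{i-1}\le q_i$. The points $x_\pm$, together with all $z_l$ and $C_l$ for $l\le i$, have mass at most
$$2q_i+\tfrac43(1+\theta/4)q_i\le\theta q_i .\tag{10}$$
The total mass in the table is therefore at most $5q_{k+1}\le1$.

The negative set of $h_0$ has $\mu$-value $\epsilon'$ and mass $2\nu_0\le B(\epsilon')^\beta$. For $i\le k+1$, the negative set $D$ of $h_{i,I}$ has $\mu(D)\ge\max\{\nu_{i-1}/4,\ \mu(I)\}$. Also
$$P(C_{i-1})+q_i\le2q_i\le\tfrac B2(\nu_{i-1}/4)^\beta .$$
If $i\le k$ and $I$ has length $|I|$, then $P(I)\le|I|q_{i+1}\le\frac B2\mu(I)^\beta$. If $i=k+1$, then $P(I)=0$. So $P(D)\le B\mu(D)^\beta$. The negative sets with $i>k+1$ all lie in one null set. Thus $h^*\equiv+1$ is a true risk minimizer, and the Bernstein condition holds.

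For $r<q_1$, only $h_0$ can contribute mass to $DIS(\mathcal B(h^*,r))$, and it contributes at most $r$. For $r\ge q_1$, apply (10) with the largest $i\le k+1$ such that $q_i\le r$. Hence $P\in\mathcal P(\beta,B,\theta)$.

*Step 2: $x_+$ must be rejected.* Let $(h,g)$ be the output, and let $E_0$ be the event that $g(x_+)>0$ and $h(x_+)=+1$. Obtain $Q$ from $P$ by changing $\mu(\{x_-\})$ to $-\epsilon'-\nu_0/2$. Under $Q$ the true risk minimizer is $h_0$, so $Q^m(E_0)\le\delta$. The two probabilities of label $+1$ at $x_-$ lie in $[1/8,3/8]$ and differ by $\epsilon'/\nu_0$. Thus
$$\mathrm{KL}(P^m\|Q^m)\le10m(\epsilon')^2/\nu_0=1/80 .$$
Pinsker's inequality gives $P^m(E_0)\le\delta+1/10$.

*Step 3: acceptance can grow only gradually.* Let $c_i=\mu(g\,\mathbb I_{C_i})\ge0$. Let $E_1$ be the event that $h=+1$ wherever $g>0$, and that $c_i>N_i(c_{i-1}+\gamma)$ for some $1\le i\le k$.

For each $1\le i\le k$, independently mark each dyadic interval of $C_i$ of depth $0,\dots,\Lambda-1$ with probability $1/N_i$. Given the marks $\omega$, obtain $Q_\omega$ from $P$ by reversing the sign of $\mathbb E[Y|X]$ on the union of the marked intervals. A point of $C_i$ is affected with probability at most $\Lambda/N_i$, and the KL divergence between its two label distributions is at most $4\tau_i^2$. Therefore
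$$\mathbb E_\omega\mathrm{KL}(P^m\|Q_\omega^m)\le m\sum_{i=1}^k\frac{4\tau_i^2\,\chi(\nu_{i-1})\,\Lambda}{N_i}\le\frac1{50}.$$
Now train on $P^m$ and draw $\omega$ independently. By soundness under each $Q_\omega$, together with Pinsker's and Jensen's inequalities, the regret *measured under $Q_\omega$* exceeds $\gamma$ with probability at most $\delta+1/10$.

Fix an output in $E_1$ and a corresponding $i$. Let $\mathcal T$ be the set of dyadic $I\subseteq C_i$ with $\mu(g\,\mathbb I_I)\ge c_i/N_i$. These intervals form a subtree containing the root. Each has length greater than $\gamma$, and hence depth less than $\Lambda$. The $|\mathcal T|+1$ children lying just outside $\mathcal T$ partition $C_i$, and each contributes less than $c_i/N_i$ to $c_i$. Thus $|\mathcal T|\ge N_i$.

So with probability at least $1-1/e$, some $I\in\mathcal T$ is marked. In that case the regret under $Q_\omega$ against $h_{i,I}$ is at least $\mu(g\,\mathbb I_I)-c_{i-1}>\gamma$. It follows that
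$$P^m(E_1)\le\frac{\delta+1/10}{1-1/e}<\frac14 .$$

*Step 4: conclusion.* With probability at least $1/2$ under $P$, the output is pointwise-competitive, has regret at most $\gamma$, and avoids $E_0$ and $E_1$. Then $g(x_+)=0$, which proves the first claim and gives $c_0=0$. Also $c_i+\gamma\le(N_i+1)(c_{i-1}+\gamma)$ for each $i$, so (9) gives $c_k+\gamma\le\nu_k/8$. The regret bound against $h_{k+1,I}$ yields
$$g(z_{k+1})\,\nu_k/4-c_k\le\gamma .$$
Hence $g(z_{k+1})\le1/2$. $\square$

Let $\rho^*(m,\gamma)$ be the infimum of the numbers $\rho$ for which some $(\gamma,\delta)$-sound strategy rejects mass at most $\rho$, with probability at least $1-\delta$, under every $P\in\mathcal P(\beta,B,\theta)$.

For $\beta<1$, put
$$e_k=\frac{\beta^k}{2-\beta},\qquad T_0=e_1,\qquad T_k=T_{k-1}+1-e_k .$$
Define $\Gamma(s)=e_1$ for $0\le s<T_0$. For each $k\ge1$, let $\Gamma$ equal $e_{k+1}$ on $[T_{k-1},\,T_{k-1}+1-\beta]$ and then decrease linearly to the value $e_{k+2}$ at $T_k$.

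**Theorem 6.2.** *Fix $\beta$, $B,\theta\ge16$, $\delta\le1/20$ and $s\ge0$, and write $\rho^*=\rho^*(m,m^{-s})$. As $m\to\infty$, the upper bounds below hold for every class of finite VC-dimension and are attained by Strategy 1. The lower bounds hold for $\mathcal H_0$.*

*(a) If $\beta<1$ and $s\ne e_1$, then $\rho^*=m^{-\Gamma(s)+o(1)}$.*

*(b) If $\beta=1$, then $\rho^*=m^{-1+o(1)}$. If also $s>1$, then*
$$\sqrt{\ln(B\theta/64)}-o(1)\ \le\ \frac{\ln(m\rho^*)}{\sqrt{2(s-1)\ln m}}\ \le\ \sqrt{\ln(2400B\theta)}+o(1).$$

*Proof.* Lemma 6.1 with $k=0$ gives $\rho^*\ge m^{-e_1-o(1)}$ for all $s$, and $\rho^*\ge m^{-e_2-o(1)}$ for $s>e_1$.

(a) For $s<e_1$, Theorem 5.5(a) gives the matching upper bound. For larger $s$, consider the decreasing affine functions
$$F_k(u)=1+e_2-u+\sum_{l=1}^{k-1}(1-\beta^{l-1}u),\qquad k\ge1,\quad e_2\le u\le e_1 .$$
Since $1+e_2-2e_1=1-\beta$, we have $F_k(e_1)=T_{k-1}+1-\beta$. Also $F_k(e_2)=T_k$. Thus $\Gamma(F_k(u))=\beta^ku$.

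Fix $u\in(e_2,e_1)$ and take $\nu_1=m^{-u}$. For large $m$ we have $\nu_1\ge\rho_1$, and the right side of (5) is $m^{-F_k(u)+o(1)}$. So Theorem 5.5(b) gives
$$s<F_k(u)\ \Longrightarrow\ \rho^*\le m^{-\beta^ku+o(1)}.\tag{11}$$

In Lemma 6.1, take the same $\nu_1$ and $\nu_{l+1}=\chi(\nu_l)$. Condition (8) holds for large $m$, because $e_2<u<e_1$. Each $m\nu_i^2/\chi(\nu_{i-1})$ tends to infinity, so
$$\frac1{\nu_k}\prod_{i=1}^k(N_i+1)=m^{o(1)}\,\frac{m\nu_1}{\chi(\nu_0)}\prod_{l=1}^{k-1}(m\nu_l)=m^{F_k(u)+o(1)} .$$
Hence
$$s>F_k(u)\ \Longrightarrow\ \rho^*\ge m^{-\beta^ku-o(1)}.\tag{12}$$

In the interior of a sloped piece of $\Gamma$, let $u$ approach $F_k^{-1}(s)$ from either side. On the $k$th flat piece, let $u\uparrow e_1$ in (11). The lower bound there follows from (12) with $k-1$ in place of $k$ and $u\downarrow e_2$. When $k=1$ it follows from the first line of the proof.

(b) The upper bounds follow from Corollary 5.6, and the bound $\rho^*\ge m^{-1-o(1)}$ was shown above. For $s>1$, put $M'=B\theta/64\ge4$ and $\nu_i=(M')^i/(50m)$. Then $N_i+1\le2k\Lambda(M')^i$, so (9) holds if
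$$400\,m^{1-s}\,(2k\Lambda)^k\,(M')^{k(k-1)/2}\le1 .$$
Fix $\zeta\in(0,1)$ and let $k=\big\lfloor(1-\zeta)\sqrt{2(s-1)\ln m/\ln M'}\big\rfloor$. Since $(2k\Lambda)^k$ and $(M')^k$ are $m^{o(1)}$, both this inequality and (8) hold for large $m$. Thus $\rho^*\ge(M')^k/(100m)$. Let $\zeta\to0$. $\square$

## 7 Implementation with binary selection functions

The selection functions in [1] are binary. By Proposition 3.2, such functions require either a restriction on the marginal or a larger tolerance. We treat the two cases in turn. In both, coins are tossed only during training.

**Proposition 7.1.** *Suppose we know a countable partition of $\mathcal X$ into cells of mass at most $p=c\gamma^2/(d\ln(2/\gamma)+\ln(1/\delta))$, for a sufficiently small absolute constant $c$. Then Theorem 5.5 and Corollary 5.6 hold for a binary selection function, with regret $2\gamma$ and failure probability $2\delta$.*

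For example, a fine grid suffices when the marginal has a density on Euclidean space with a known upper bound.

*Proof.* Let $g$ be the output of Strategy 1. For each cell $U$, draw an independent uniform $\zeta_U\in[0,1)$, and put $g'(x)=\mathbb I(\zeta_U<g(x))$ for $x\in U$. If $g\equiv0$ there is nothing to prove. Otherwise $g'=0$ on $A_0$ and $g'=1$ outside $A_K$, so only the regret needs checking.

For fixed $h$, Hoeffding's inequality gives $\mu(g'\mathbb I_{D_h})\ge\mu(g\,\mathbb I_{D_h})-\gamma/4$, except with probability $e^{-\gamma^2/(32p)}$. By [6], $\mathcal H$ has a $\gamma/4$-cover in the distance $P(h\ne h')$ of size at most $e(d+1)(8e/\gamma)^d$. A union bound and Lemma 5.4 give $\mu(g'\mathbb I_{D_h})\ge-\gamma$ for all $h$. $\square$

**Theorem 7.2.** *Let $\tau=208n\alpha^2/\gamma$. There is a $(\gamma,\delta)$-sound strategy with a binary selection function such that, for every $\beta<1$ and $P\in\mathcal P(\beta,B,\theta)$, with probability at least $1-\delta$,*
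$$1-\Phi(\hat h,g)\le\psi(\nu),\qquad\text{where }\nu=\max\{\rho_0,\ (M\tau)^{1/(1-\beta)}\}.$$

For $\gamma=m^{-s}$ with $e_1<s\le e_1+1-\beta$, this is the optimal rate $m^{-e_2+o(1)}$. When $\beta>2/3$, it is also faster than the rate $m^{-\beta/2}$ of [1].

*Proof.* Let $K$ be the first index with $\hat\Delta_0+2\tau\hat\Delta_K\le r_K$. Reject everything if there is no such index, if $\hat\Delta_K>1/2$, or if $\tau>1$. Otherwise reject $A_0$, accept outside $A_K$, and put $L=A_K\setminus A_0$. We work on $\Omega$.

We will construct a binary $g$ on $L$ such that, for all $h\in\mathcal H$, $D=D_h\cap L$ and $a\in\{0,1\}$,
$$\mu(g\,\mathbb I_D)\ge a\big(\mu(D)-2\tau P(L)\big)-\gamma/2 .\tag{13}$$
Taking $a=0$ for $h\in G_K$ and $a=1$ for $h\notin G_K$ gives $\mu(g\,\mathbb I_{D_h})\ge-\gamma/2$. Soundness then follows as in Theorem 5.5.

Run the gate on $L$ with $(Z-\tau)/2$ in place of $Z$ and with budget $32\alpha/\tau$. By Lemma 5.3, its output $\bar g$ satisfies
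$$\mu(\bar g\,\mathbb I_D)-\tau\,\mathbb E[\bar g\,\mathbb I_D]\ge a\big(\mu(D)-2\tau P(L)\big)-64\alpha/\tau .\tag{14}$$

The sets $D_h$, $h\in\mathcal H'$, cut $L$ into finitely many cells $U$, and $\bar g$ is constant on each. The events $U$ and $U\cap\{Z=\pm1\}$ have $\Pi(2n)\le3(2n+1)$. Let $\hat\mu$ be the empirical version of $\mu$ on $S^4$. By Theorem 5.1, with probability at least $1-\delta/8$ every cell satisfies (3) for $\hat P_4$, as well as
$$|\mu(U)-\hat\mu(U)|\le w(U):=\alpha+\sqrt{\alpha\hat P_4(U)} .$$
Round $\bar g$ on each cell by the first rule that applies.

1. If $|\hat\mu(U)|>w(U)$, accept $U$ exactly when $\hat\mu(U)>0$. The sign is correct, so this loses nothing. All remaining cells have $|\mu(U)|\le2w(U)$.
2. If $\hat P_4(U)\ge256\alpha/\tau^2$, reject $U$. Here $|\mu(U)|\le\tau\hat P_4(U)/4\le\tau P(U)$, so the loss is at most $\tau\bar g(U)P(U)$.
3. Otherwise accept $U$ with probability $\bar g(U)$, independently of other cells. Here $|\mu(U)|\le34\alpha/\tau$ and $\mu(U)^2\le30\alpha P(U)$. For the latter, use $|\mu(U)|\le P(U)$ if $P(U)\le\alpha$, and $\hat P_4(U)\le3P(U)$ otherwise.

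Fix $h\in\mathcal H'$, and let $p=\sum\bar g(U)P(U)$, summed over cells of the third kind inside $D$. By Bernstein's inequality, except with probability $e^{-n\alpha}$, the loss on these cells is at most
$$\sqrt{60n\alpha^2p}+23n\alpha^2/\tau\le\tau p+38n\alpha^2/\tau .$$
A union bound over $\mathcal H'$ costs at most $\delta/8$ and gives
$$\mu(g\,\mathbb I_D)\ge\mu(\bar g\,\mathbb I_D)-\tau\,\mathbb E[\bar g\,\mathbb I_D]-38n\alpha^2/\tau .$$
Combine this with (14), and pass to all of $\mathcal H$ at cost $2\alpha$. The additive error is at most $104n\alpha^2/\tau=\gamma/2$, which proves (13). The failure probabilities sum to at most $\delta$.

For coverage we may assume $\psi(\nu)\le1$, so that $\nu\le1$ and $\tau\le1$. Let $j$ be the first index with $r_j\ge\nu$. By Lemma 5.2, $\hat\Delta_0\le r_j/4$ and $2\tau\hat\Delta_j\le\tau Mr_j^\beta/2\le r_j/2$. Hence $K\le j$, and $\hat\Delta_K\le\psi(2\nu)/4\le\psi(\nu)/2$. $\square$

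## 8 Related work

The closest work is that of El-Yaniv and Wiener [1], which extends their study of the realizable case [2]. Both notions of optimality come from [1]. So does the idea of ranking points by the empirical cost of reversing their label, their disbelief index, of which our layers are a localized form. Wiener and El-Yaniv [3] developed pointwise-competitive classification further and obtained the exponent $\beta/2$ for specific classes and distributions. Gelbhart and El-Yaniv [4] removed the Bernstein assumption, with a rejection bound of order $\theta\cdot(R(h^*)+\tilde O(d/m))$. These results compare with $h^*$ only. A pointwise-competitive classifier that rejects mass $\rho$ has regret at most $\rho/(1-\rho)$, and the example in Section 3 shows that this order can be attained.

Confidence sets like $G_0$, and their analysis under noise conditions, come from active learning [5, 7, 8]. Lemma 5.2 is an instance of that method. Zhang and Chaudhuri [9] use randomized abstention to keep the disagreement with every member of a confidence set below a prescribed level. Bousquet and Zhivotovskiy [10] obtain excess risk $\tilde O(d/m)$ when abstention costs slightly less than $1/2$. Their benchmark is the risk of $h^*$ on the whole domain.

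Montasser [11] studies the online counterpart of our benchmark, the best hypothesis on the rounds without abstention, in a harder model with adversarial injections and arbitrary labels. His agnostic bounds give average regret of order $T^{-1/2}$ or larger over $T$ rounds, and do not concern pointwise agreement with $h^*$.

The gate is assembled from known tools: sleeping experts [12] and the Prod update applied to excess losses [13, 14]. Blum and Lykouris [15] used sleeping experts for guarantees on overlapping groups, and Tosh and Hsu [16] converted such guarantees to the batch setting. See also [17] on fast rates in that problem. What we add is the allocation of budgets across layers, which drives the regret far below $1/m$, and the lower bound showing that this allocation has the optimal exponent.

## 9 Conclusion

Under the assumptions of [1], weak optimality can be strengthened to strong optimality up to any inverse polynomial tolerance, with vanishing rejected mass. For $\beta=1$ this has no cost in the rejection exponent. For $\beta<1$ a cost is unavoidable, and $\Gamma$ gives it exactly.

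The lower bounds are worst case over hypothesis classes, and they concern pointwise-competitive strategies that are correct under every distribution. Particular classes, such as halfspaces, may admit a better trade-off. Like the strategy of [1], ours relies on empirical risk minimization, and we make no claim of computational efficiency.
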